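# A Short Convergence Proof for the Extended Broyden Class of Updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Boggs and Tolle proved that the matrices generated by the extended Broyden class converge R-linearly when the steps approach a subspace in a uniformly linearly independent manner. Their theorem assumes small, geometrically decaying perturbations, suitably bounded update parameters, and an initial matrix close to the identity on the subspace. We give a short, self-contained proof that rests on two scalar inequalities and uses no stability theory for nonlinear difference systems. For convergence without a rate, the proof needs only subsequential linear independence and perturbations with a small sum. For the restricted Broyden class with positive curvature, the initial matrix may be any positive definite matrix and the perturbations need only be summable.

Key words: quasi-Newton methods, Broyden class, matrix updates, bounded deterioration

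## 1. Introduction

This paper concerns the matrices produced by a quasi-Newton formula

$$H_{k+1}=U(\phi_k,H_k,s_k,y_k) \tag{1.1}$$

when the steps $s_k$ and the vectors $y_k$ are given data, not necessarily generated by an optimization algorithm. The formula belongs to the extended Broyden class,

$$U(\phi,H,s,y)=D(H,s,y)-\phi\,(s^tHs)\,ww^t,\qquad w=\frac{y}{y^ts}-\frac{Hs}{s^tHs}, \tag{1.2}$$

where

$$D(H,s,y)=\Big(I-\frac{ys^t}{y^ts}\Big)H\Big(I-\frac{sy^t}{y^ts}\Big)+\frac{yy^t}{y^ts}.$$

For $\phi=0$ the last term of (1.2) is omitted; this is the DFP update, called the L update in [1]. The value $\phi=1$ gives BFGS, and the values $0\le\phi\le1$ form the restricted class.

Ge and Powell [2] and Stoer [3] proved convergence of such matrices for steps generated by a variable metric algorithm. Conn, Gould, and Toint [4] treated the symmetric rank one update with uniformly linearly independent steps. Boggs and Tolle [1] allowed the steps to approach a proper subspace and allowed general parameters $\phi_k$. Their main result, Theorem 7.3 of [1], is the one we reprove. The closest later work known to us is that of Welzel and Hauser [5], on least-change updates of tensors. Those updates include DFP, but they are affine in the current approximation, and the convergence theorem uses steps that span the whole space.

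The proof in [1] builds a contraction on the space of matrices and splits the error into three coupled blocks. It then applies two theorems on nonlinear difference systems, whose proofs are sketched in an appendix. We keep the starting point of [1], which is to regard each update as a perturbed two-sided projection. After that we follow just two numbers: the size of the error on the subspace, and the size of the departure from the projection. By the Pythagorean theorem, the projection removes enough error to pay twice for the nonlinear term *in the same step*. Stability therefore requires no independence of the steps. Independence supplies a second inequality, and adding the two gives both convergence and its rate.

The Pythagorean gain is the device behind the bounded deterioration arguments of Broyden, Dennis, and Moré [6] and Dennis and Moré [7]. Stachurski [8] and Griewank and Toint [9] extended such arguments within the Broyden class. What we add is its use on the subspace alone, with part of the gain retained to bound the accumulated departures.

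Section 2 states the hypotheses and the theorem of [1], and Section 3 derives the two inequalities. Sections 4 and 5 treat the L update and the general update, which completes the proof. Section 6 is a supplement on positive definite initial matrices in the restricted class. Section 7 contains some closing remarks.

## 2. Problem formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the operator norm. A sequence converges R-linearly if its distance from the limit is $O(\rho^k)$ for some $\rho<1$. As in [1], coordinates are chosen so that the target Hessian is the identity. Formula (1.2) is unchanged when $s$ and $y$ are multiplied by the same number, so we take $|s_k|=1$.

Let $S\subseteq\mathbb R^N$ have dimension $M\ge1$. Let the columns of $P$ and $Q$ be orthonormal bases of $S$ and $S^\perp$; terms containing $Q$ vanish if $M=N$. Let $\{r_k\}$ be unit vectors in $\mathbb R^M$, and put

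$$p_k=Pr_k,\qquad \epsilon_k=|s_k-p_k|+|y_k-s_k|.$$

The choice in [1] is $r_k=P^ts_k/|P^ts_k|$, and there $\epsilon_k$ is written $|t_k|+|\xi_k|/|s_k|$. For $l>k$ let

$$a(k,l)=\|(I-r_kr_k^t)\cdots(I-r_{l-1}r_{l-1}^t)\|_2\le 1 .$$

**Definition 2.1:** The sequence $\{r_k\}$ is *subsequentially linearly independent* if there are $a<1$ and indices $k_1<k_2<\cdots$ such that $a(k_j,k_j+M)\le a$ for all $j$. It is *uniformly linearly independent with gap $\chi$* if the indices can be chosen with $\limsup_j\,(k_{j+1}-k_j-1)=\chi<\infty$.

This agrees with Definition 4.2 of [1], which uses the norm of the map $W\mapsto RWR^t$, where $R$ is the transpose of the product above. That norm is $\|R\|_2^2$, since $\|RWR^t\|\le\|R\|_2^2\|W\|$ and $\|Rvv^tR^t\|=|Rv|^2$.

Moreover, $a(k,k+M)<1$ whenever $r_k,\dots,r_{k+M-1}$ are linearly independent. Indeed, a vector whose length is preserved by the product is fixed by each projection in turn, so it is orthogonal to all $M$ vectors and is zero. These two observations give Theorem 4.5 of [1].

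The condition on the parameters is

$$|\phi_k|\le\kappa\,\big(1+\|P^tH_kP\|+\epsilon_k\|H_k\|\big), \tag{2.1}$$

where we may assume $\kappa\ge1$. The result to be proved is the following, with the smallness condition on $H_0$ written in block form as in Theorem 6.3 of [1].

**Theorem 2.2 (Boggs and Tolle [1, Theorem 7.3]):** Let $\{r_k\}$ be uniformly linearly independent and let (2.1) hold. Suppose that $|s_k-p_k|\le|s_0-p_0|\tau^k$ and $|y_k-s_k|\le\eta_0\eta^k$, where $0\le\tau,\eta<1$. There is a $\delta>0$ with the following property. For each symmetric $H_0$ satisfying

$$\|P^tH_0P-I\|+\|P^tH_0Q\|<\delta$$

there is a $\tau_0>0$ such that, if $|s_0-p_0|<\tau_0$ and $\eta_0<\tau_0$, then $\{H_k\}$ converges R-linearly to a matrix of the form $PP^t+QH^*Q^t$. If all $\phi_k=0$, then $H_0$ may be any symmetric matrix.

Our theorems use the weaker assumption

**(A)** $\{r_k\}$ is subsequentially linearly independent and $\sum\epsilon_k<\infty$.

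Under the further hypotheses stated in each, they all have the following three conclusions.

**(C1)** $\{H_k\}$ converges to a matrix of the form $PP^t+QH^*Q^t$.

**(C2)** If $\{r_k\}$ is uniformly linearly independent and $\epsilon_k\to0$ R-linearly, the convergence is R-linear.

**(C3)** If $\{r_k\}$ is uniformly linearly independent with gap $\chi$, $M=N$, and all $\epsilon_k=0$, then $\|H_{k+N+\chi}-I\|\le\beta\|H_k-I\|$ for some $\beta<1$ and all large $k$.

## 3. Notation and preliminary results

We first compare one update with a projection.

**Lemma 3.1:** Let $\mathcal K$ be a compact set of triples $(\phi,H,p)$ with $H$ symmetric, $|p|=1$, and $p^tHp\neq0$. There are $L,\bar\epsilon>0$ such that, whenever $(\phi,H,p)\in\mathcal K$ and $\epsilon=|s-p|+|y-s|\le\bar\epsilon$, the update is defined and

$$U(\phi,H,s,y)-I=\Pi E\Pi-\frac{\phi}{p^tHp}(\Pi Ep)(\Pi Ep)^t+R,\qquad\|R\|\le L\epsilon. \tag{3.1}$$

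Here $E=H-I$ and $\Pi=I-pp^t$.

*Proof:* For $s=y=p$ we have $D=I+\Pi E\Pi$ and $w=-\Pi Ep/(p^tHp)$, so (3.1) holds with $R=0$. The function $U$ is smooth on a neighborhood of the compact set $\{(\phi,H,p,p):(\phi,H,p)\in\mathcal K\}$. The mean value theorem in $(s,y)$ gives the bound on $R$. ∎

For any sequence $\{F_k\}$ of symmetric $N\times N$ matrices, define

$$\Pi_k=I-p_kp_k^t,\qquad \Delta_k=F_{k+1}-\Pi_kF_k\Pi_k,\qquad d_k=\|\Delta_k\|,\qquad z_k=\|F_kP\| .$$

Since $\Pi_kP=P(I-r_kr_k^t)$,

$$F_{k+1}P=\Pi_k\,(F_kP)\,(I-r_kr_k^t)+\Delta_kP. \tag{3.2}$$

In particular, $z_{k+1}\le z_k+d_k$. The inequality we want has $d_k$ on the other side:

$$z_{k+1}+d_k\le z_k+e_k. \tag{3.3}$$

The next two results show how to obtain (3.3) and what it implies.

**Lemma 3.2:** Let $\gamma,e\ge0$. If $d_k\le\gamma|F_kp_k|^2+e$ and $4\gamma z_k\le1$, then (3.3) holds with $e_k=2e$.

*Proof:* Put $z'=\|F_kP(I-r_kr_k^t)\|$. By the Pythagorean theorem,

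$$|F_kp_k|^2=z_k^2-z'^2\le2z_k(z_k-z').$$

Hence $2d_k\le z_k-z'+2e$. By (3.2), $z_{k+1}\le z'+d_k$. Adding these two inequalities gives the result. ∎

**Proposition 3.3:** Let $\{r_k\}$ be subsequentially linearly independent. Suppose that (3.3) holds for all large $k$, with $e_k\ge0$ and $\sum e_k<\infty$. Then $z_k\to0$ and

$$F_k\to F_*=QQ^t\Big(F_0+\sum_{j\ge0}\Delta_j\Big)QQ^t .$$

If $\{r_k\}$ is uniformly linearly independent with gap $\chi$, there is a $\beta<1$ such that, with $m=M+\chi$,

$$z_{k+m}\le\beta z_k+\tfrac12\sum_{j=k}^{k+m-1}e_j\qquad\text{for all large }k. \tag{3.4}$$

If in addition $e_k\to0$ R-linearly, then $F_k\to F_*$ R-linearly.

*Proof:* Let $k$ be large and $l>k$. Summing (3.3) and iterating (3.2) give, respectively,

$$z_l+\sum_{j=k}^{l-1}d_j\le z_k+\sum_{j=k}^{l-1}e_j,\qquad\qquad z_l\le a(k,l)\,z_k+\sum_{j=k}^{l-1}d_j. \tag{3.5}$$

When these are added the $d_j$ cancel:

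$$2z_l\le\big(1+a(k,l)\big)z_k+\sum_{j=k}^{l-1}e_j. \tag{3.6}$$

By (3.3), the sequence $z_k+\sum_{j\ge k}e_j$ is eventually nonincreasing, so $z_k$ has a limit $z$. Taking $(k,l)=(k_j,k_j+M)$ in (3.6) and letting $j\to\infty$ gives $2z\le(1+a)z$. Thus $z=0$.

The first inequality in (3.5) shows that $\sum d_j<\infty$, so $F_*$ is defined. Since $\Pi_jQ=Q$, we have $Q^tF_kQ=Q^t(F_0+\sum_{j<k}\Delta_j)Q$. Also, the matrix

$$F_k-QQ^tF_kQQ^t=F_kPP^t+PP^tF_kQQ^t$$

has norm at most $2z_k$, by the symmetry of $F_k$. Therefore

$$\|F_k-F_*\|\le2z_k+\sum_{j\ge k}d_j\le3z_k+\sum_{j\ge k}e_j\to0 . \tag{3.7}$$

In the uniform case, $[k,k+\chi]$ contains some $k_j$ for every large $k$. Hence $a(k,k+m)\le a$, and (3.6) gives (3.4) with $\beta=(1+a)/2$.

Finally, if $e_k\to0$ R-linearly, choose $\rho\in(0,1)$ with $\rho^m>\beta$ and $e_k=O(\rho^k)$. By (3.4), the numbers $u_k=z_k/\rho^k$ satisfy $u_{k+m}\le\beta\rho^{-m}u_k+O(1)$, so they are bounded. Then (3.7) gives $\|F_k-F_*\|=O(\rho^k)$. ∎

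When $M=N$ we have $z_k=\|F_k\|$. Consequently, under (A), all of (C1)–(C3) follow once (3.3) holds for $F_k=H_k-I$ and all large $k$, with $e_k$ a constant multiple of $\epsilon_k$.

## 4. Convergence of the L update

Let $|p|=1$ and $\Pi=I-pp^t$, and let $\epsilon=|s-p|+|y-s|$ be small. Then $I-sy^t/(y^ts)=\Pi+O(\epsilon)$ and $yy^t/(y^ts)=pp^t+O(\epsilon)$. Hence, uniformly in $H$ and $p$,

$$D(H,s,y)-I=\Pi(H-I)\Pi+O\big(\epsilon(1+\|H\|)\big). \tag{4.1}$$

**Theorem 4.1:** Assume (A), and let $\phi_k=0$ and $y_k^ts_k\ne0$ for all $k$. Then (C1)–(C3) hold for every symmetric $H_0$. If all $\epsilon_k=0$, the limit is $PP^t+QQ^tH_0QQ^t$.

*Proof:* Put $F_k=H_k-I$. By (4.1), there is a constant $C$ such that $d_k\le C\epsilon_k(1+\|F_k\|)$ for large $k$. Thus

$$1+\|F_{k+1}\|\le(1+C\epsilon_k)(1+\|F_k\|),$$

so $\{F_k\}$ is bounded, and $d_k\le C'\epsilon_k$ for large $k$. Since $z_{k+1}\le z_k+d_k$, inequality (3.3) holds with $e_k=2C'\epsilon_k$, and Proposition 3.3 applies. If all $\epsilon_k=0$, then all $\Delta_k=0$, which identifies the limit. ∎

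## 5. Convergence for general parameters

**Theorem 5.1:** Given $\kappa\ge1$, put $c=\kappa(2+\sqrt M)$ and $\delta=1/(16c)$. Let $H_0$ be symmetric with $\|P^tH_0P-I\|<\delta$. There is a $\sigma>0$, depending only on $H_0$, $S$, and $\kappa$, with the following property. If (A) and (2.1) hold and $\sum\epsilon_k\le\sigma$, then every $H_k$ is defined and (C1)–(C3) hold.

*Proof:* Let $T=PP^t+\omega QQ^t$ and $F_k=T(H_k-I)T$. Since

$$z_0^2=\|P^tH_0P-I\|^2+\omega^2\|Q^tH_0P\|^2,$$

we can fix $\omega\in(0,1]$ so that $z_0<\delta$. (Under the hypothesis of Theorem 2.2 one may take $T=I$.) Put $b=\sqrt N+\omega^{-2}(\|F_0\|+2\delta)$. Take $L$ and $\bar\epsilon$ from Lemma 3.1 for the set

$$\mathcal K=\{(\phi,H,p):\ |\phi|\le c,\ \|H\|\le b,\ |p|=1,\ p^tHp\ge\tfrac12\},$$

and let $\sigma=\min\{\bar\epsilon,\ 1/(2b),\ \delta/(2L)\}$.

We show by induction that each update is defined and satisfies (3.3) with $e_k=2L\epsilon_k$. Suppose this is true for all indices less than $k$. Summation gives

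$$z_k+\sum_{j<k}d_j\le z_0+2L\sigma\le2\delta .$$

Hence $\|F_k\|\le\|F_0\|+2\delta$, and so $\|H_k\|\le b$. Also $\|P^tH_kP-I\|\le z_k\le\frac12$. It follows that $p_k^tH_kp_k\ge\frac12$ and, by (2.1), that $|\phi_k|\le c$. Thus $(\phi_k,H_k,p_k)\in\mathcal K$, and $H_{k+1}$ is defined and satisfies (3.1).

The matrix $T$ fixes $p_k$, commutes with $\Pi_k$, and has $\|T\|_2\le1$. Multiplying (3.1) by $T$ on both sides therefore gives

$$d_k\le2c\,|F_kp_k|^2+L\epsilon_k .$$

Since $8cz_k\le16c\delta=1$, Lemma 3.2 completes the induction.

Now apply Proposition 3.3. We have $H_k=I+T^{-1}F_kT^{-1}$, with $T=I$ when $M=N$, so (C1)–(C3) follow. ∎

*Proof of Theorem 2.2:* The hypotheses imply that $\epsilon_k\to0$ R-linearly and that

$$\sum\epsilon_k\le\tau_0\big[(1-\tau)^{-1}+(1-\eta)^{-1}\big].$$

Choose $\tau_0$ so that the right side is at most $\sigma$, and apply Theorem 5.1. If all $\phi_k=0$, choose $\tau_0=1$, which ensures $y_k^ts_k>0$, and apply Theorem 4.1. ∎

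Theorems 4.1 and 5.1 also cover the situations of Theorems 7.1 and 7.2 of [1], in which $\epsilon_k=0$ and $y_k=s_k$, respectively. This includes the $(N+\chi)$-step linear rate.

## 6. Convergence in the restricted Broyden class

Theorem 7.4 of [1] removes the restriction on a positive definite $H_0$ for the BFGS update. At its end, the report asks whether the rest of the restricted class also converges globally when $y_k=s_k$. The next theorem contains the BFGS result and answers this question affirmatively for positive definite $H_0$.

We use two textbook facts [10, Chapter 9]. If $H$ is positive definite and $y^ts>0$, then $D(H,s,y)$ is positive definite, and

$$U(1,H,s,y)=D(H^{-1},y,s)^{-1}. \tag{6.1}$$

The potential $\operatorname{tr}(H+H^{-1})$ used below is not new; to our recollection it appears in the work of Ritter [11]. Related potentials are used in [12].

**Theorem 6.1:** Assume (A), and let $0\le\phi_k\le1$ and $y_k^ts_k>0$ for all $k$. Then (C1)–(C3) hold for every positive definite $H_0$. If all $\phi_k=1$ and all $\epsilon_k=0$, the limit is $(PP^t+QQ^tH_0^{-1}QQ^t)^{-1}$.

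*Proof:* For positive definite $H$, formula (1.2) is nonincreasing in $\phi$ in the positive semidefinite order $\preceq$. By (6.1) and induction, every $H_k$ is positive definite and

$$H_{k+1}\preceq D(H_k,s_k,y_k),\qquad H_{k+1}^{-1}\preceq D(H_k^{-1},y_k,s_k). \tag{6.2}$$

Put $F_k=H_k-I$, $g_k=\operatorname{tr}(H_k+H_k^{-1})\ge2$, and

$$v_k=p_k^t(H_k+H_k^{-1}-2I)p_k=(F_kp_k)^tH_k^{-1}(F_kp_k)\ge0 .$$

Take traces in (6.2) and apply (4.1) to both right sides. (Interchanging $s_k$ and $y_k$ at most doubles $\epsilon_k$.) Since $\|H_k\|$ and $\|H_k^{-1}\|$ are at most $g_k$, there is a constant $C$ such that

$$g_{k+1}+v_k\le(1+C\epsilon_k)g_k\qquad\text{for large }k.$$

Thus $\{g_k\}$ is bounded by some $g$, and summation gives $\sum v_k<\infty$. Consequently $g^{-1}I\preceq H_k\preceq gI$ and

$$\sum|F_kp_k|^2\le g\sum v_k<\infty .$$

Lemma 3.1 now gives a constant $L$ such that

$$d_k\le g\,|F_kp_k|^2+L\epsilon_k\qquad\text{for large }k.$$

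In particular $\sum d_k<\infty$. Inequality (3.3) always holds with $e_k=2d_k$, so Proposition 3.3 shows that $z_k\to0$. Lemma 3.2 then gives (3.3) with $e_k=2L\epsilon_k$ for large $k$, and (C1)–(C3) follow.

If all $\phi_k=1$ and all $\epsilon_k=0$, then (6.1) shows that $\{H_k^{-1}\}$ is generated by the L update. Theorem 4.1 gives its limit, which is positive definite, and inversion gives the stated formula. ∎

## 7. Final comments

In [1] the nonlinear term is controlled by a contraction over several steps, which is why uniform linear independence is assumed there for general $\phi_k$. Lemma 3.2 controls that term in a single step. As a result, uniformity is needed here only for the rates, and the radius $\delta$ in Theorem 5.1 is explicit and independent of the steps.

Some hypotheses must remain. For $\phi_0\neq0$ the initial matrix cannot be an arbitrary symmetric matrix, since $s_0^tH_0s_0$ may vanish. Some condition on the directions is also necessary, as the example of Ge and Powell [2] shows.

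All theorem numbers quoted from [1], and the question answered in Section 6, refer to the 1991 report. We have not compared it with the later journal version.
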